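# ON THE EFFICIENT FRONTIERS OF SEMIALGEBRAIC MULTIOBJECTIVE OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the closed upper images (closure of the outcome set plus the nonnegative orthant) of multiobjective optimal control problems with continuous semialgebraic data. The horizon is fixed, the right endpoint is free, the control set is compact, the trajectories are bounded, and the dynamics is locally Lipschitz in the state. For data defined over the rationals, these images are exactly the sets $K+R^k_+$, where $K$ is compact and can be approximated within $2^{-n}$ by a nondeterministic Turing machine in space $O(n)$. For real data the same holds with $O(n)$ digits of advice. The realization is exact, so it preserves all trade-offs.

In general the realization uses one Hölder continuous terminal term. If the machine also works in time $O(2^{\theta n})$ with $\theta<1/17$, then linear dynamics and polynomial costs convex in the control suffice. Conversely, polynomial data always admit a machine working in time $n^{O(1)}2^n$. As applications, we obtain a polynomial problem whose frontier is the efficient part of the Cantor staircase, and one for which positive Kuhn-Tucker multipliers are absent on a part of the frontier of positive length. We also show that proper efficiency of a process known to be efficient is $\Sigma^0_2$-complete.

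*Key Words and Phrases:* Multiobjective optimal control problem, Efficient frontier, Properly efficient solution, Semialgebraic data, Nondeterministic linear space.

## 1. Introduction

We consider the problem studied by Shao and Tsujioka (2000), with a constant control set:

$$
\begin{aligned}
(MCP):\quad \text{Minimize}:\quad & F(x,u):=[F_1(x,u),\cdots,F_k(x,u)]\\
\text{subject to}:\quad & \dot x(t)=\Phi(t,x(t),u(t))\quad a.e.\\
& x(0)\in D,\qquad u(t)\in U\quad a.e.,
\end{aligned}
$$

where $x:[0,1]\to R^m$ is absolutely continuous, $u$ is measurable, and

$$F_i(x,u):=\int_0^1G_i(t,x(t),u(t))\,dt+g_i(x(1)),\qquad i\in I:=\{1,\cdots,k\}.$$

Let $\Omega$ be the set of admissible processes. We call $F(\Omega)$ the *outcome set* and $\operatorname{cl}F(\Omega)+R^k_+$ the *closed upper image*.

DEFINITION 1.1. An admissible process with outcome $y^*$ is

(i) *efficient* if no outcome $y\ne y^*$ satisfies $y\le y^*$;

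(ii) *properly efficient* (Geoffrion (1968)) if it is efficient and there is $M>0$ with the following property: whenever $y\in F(\Omega)$ and $y_i<y_i^*$, some $j$ satisfies $y_i^*-y_i\le M(y_j-y_j^*)$.

The outcomes of the efficient processes form the *efficient frontier*.

Shao and Tsujioka (2000) obtained two kinds of Kuhn-Tucker conditions for proper efficiency, and necessary and sufficient conditions in a convex case. Without convexity, one wants to know how much of the frontier is properly efficient and whether a complete test exists. Both questions depend on a more basic one: *which frontiers occur when the data are given by finite algebraic formulas?* Only an exact answer is useful here. An arbitrarily small perturbation of a frontier, or a nonlinear change of scale in an objective, can alter its properly efficient points.

Our answer uses the following notion. Distances to sets and the Hausdorff distance $d_H$ refer to the maximum norm $\|\cdot\|$.

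DEFINITION 1.2. Let $K\subset R^k$ be nonempty and compact.

(i) A *generator* of $K$ is a nondeterministic Turing machine which, on input $n$, uses $O(n)$ tape cells and either fails or halts with a dyadic vector on its tape, such that the set $K_n$ of its possible outputs satisfies $d_H(K_n,K)\le 2^{-n}$.

(ii) A *generator with advice* also receives the first $an$ terms of a binary sequence $\alpha$. The integer $a$ and the sequence $\alpha$ do not depend on $n$.

Nondeterministic linear space is the class of context-sensitive languages (Kuroda (1964)). Every output can be reached without repeating a configuration, so we may always suppose that a generator stops within $2^{O(n)}$ steps.

Under hypotheses (A1)-(A3) of Section 3, we prove that the closed upper images of semialgebraic problems are exactly the sets $K+R^k_+$ for which $K$ has a generator with advice. Problems defined over $Q$ correspond to generators without advice. For polynomial problems we obtain a necessary condition and a sufficient condition which differ in the exponent of the running time. We do not close that gap.

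Earlier work gives tameness under additional hypotheses and examples of its failure. Trélat (2006) proved subanalyticity of value functions in the absence of singular minimizers. Łojasiewicz and Sussmann (1985) found reachable sets that are not subanalytic, and Zelikin, Lokutsievskii and Hildebrand (2017) found chaotic optimal syntheses. Infinitely many binary choices were used to produce large sets of critical values by Kupka (1965) and Lerario, Rizzi and Tiberio (2024); see also the counterexamples to the sub-Riemannian Sard conjecture of Lerario, Rizzi and Tiberio (2026) and Wang and Zelenko (2026). Guigue (2012) approximated frontiers by discretization. For differential equations, Kawamura (2010) and Bournez, Graça and Pouly (2017) established connections with complexity classes, and Shevchenko, Liu and Liu (2026) proved that global stability is undecidable. We know of no earlier characterization of the frontiers themselves.

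Our construction borrows four known ideas: counter machine simulation (Fischer, Meyer and Rosenberg (1968)), infinitely many computation steps in finite time (Asarin and Maler (1998)), real coefficients as advice (Siegelmann and Sontag (1994)), and adjoint correction of functionals (Pierce and Giles (2000)). The main difficulty is that $(MCP)$ has no state or terminal constraint with which to enforce a computation. A smooth penalty charges small deviations only to second order, so any first-order gain from a deviation would move the frontier. Lemma 3.1 removes all such gains, uniformly over infinitely many steps.

Section 2 reduces generators to counter systems. Section 3 proves the characterization. Section 4 treats polynomial problems and proper efficiency.

## 2. Preliminaries

Throughout, $|\cdot|$ is the Euclidean norm and $C$ is a constant that may change from line to line. A semialgebraic set is *defined over $Q$* if it is described by polynomials with rational coefficients. For functions this refers to the graph.

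We use three facts from Bochnak, Coste and Roy (1998).

- Quantifiers can be eliminated from formulas over the reals, and rational coefficients are preserved.
- A closed semialgebraic set is a finite union of sets of the form $\{p_1\ge0,\cdots,p_l\ge0\}$.
- (Łojasiewicz inequality) If $\varphi,\psi$ are continuous semialgebraic functions on a compact semialgebraic set and $\varphi$ vanishes wherever $\psi$ does, then $|\varphi|^\beta\le C|\psi|$ for some integer $\beta\ge1$. In particular, such functions are Hölder continuous.

LEMMA 2.1. *Suppose that $K\subset F(\Omega)\subset K+R^k_+$. A process with outcome $y^*$ is efficient if and only if $y^*$ is a minimal point of $K$. It is properly efficient if and only if there is $M>0$ such that*

$$y_i-y_i^*+M\max_{j\in I}(y_j-y_j^*)\ge0\qquad\text{for all }y\in K,\ i\in I.\tag{2.1}$$

PROOF. The first assertion is immediate. With $F(\Omega)$ in place of $K$, the second is [Lemma 2.1, Shao and Tsujioka (2000)]. The left side of (2.1) is nondecreasing in $y$, so it suffices to test it on $K$. □

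LEMMA 2.2. *Every nonempty compact semialgebraic set $S$ has a polynomial-time generator with advice. No advice is needed if $S$ is defined over $Q$.*

PROOF. Let $S$ be defined over $Q$. The relation $\operatorname{dist}(z,S)\le\delta$ is a fixed Boolean combination of rational polynomial inequalities in $(z,\delta)$. Guess $z$ on the grid of mesh $2^{-n}$ in a fixed large box, and output it if the relation holds with $\delta=2^{-n}$.

In general, write $S$ as a finite union of systems of nonstrict inequalities, with coefficient vector $\kappa$. Replace $\kappa$ by a variable $\kappa'$ and restrict $(\kappa',z)$ to a large rational box. This gives a compact set $\Sigma$, defined over $Q$, whose fibre over $\kappa$ is $S$. By the Łojasiewicz inequality,

$$\operatorname{dist}(z,S)^\beta\le C\|\kappa'-\kappa\|\qquad\text{on }\Sigma.$$

Take the interleaved binary digits of $\kappa$ as advice. Run the generator of $\Sigma$ on $q=\beta n+O(1)$, obtaining $(\kappa',z)$. Output $z$ if $\kappa'$ is within $2^{1-q}$ of the truncation of $\kappa$ to $q$ binary places. □

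We next introduce the machines to be simulated. For $j\ge0$ put

$$s_j:=1+j\pi,\qquad I_j:=[s_j,s_{j+1}],\qquad W_j:=\int_{I_j}s^{-30}\sin^{12}(s-1)\,ds.$$

DEFINITION 2.3. A *counter system* consists of an initial vector $c^0\in Z^d_+$ and a finite set $E$ of instructions. Each $e\in E$ has a displacement $\Delta_e\in R^d$, an output $b_e\in Q^k$, and a set $Z_e\subset\{1,\cdots,d\}$ of tested counters, with $\Delta_{e,l}=0$ for $l\in Z_e$.

For a sequence $(e_j)_{0\le j<T}$ of length $T\le\infty$, put $c^{j+1}:=c^j+\Delta_{e_j}$. The sequence is

(i) a *run* if, for every $j<T$, we have $c^{j+1}\ge0$ and $c^j_l=0$ for $l\in Z_{e_j}$;

(ii) a *rough run* if, for every $j<T$, we have $c^{j+1}_l>-1$ for all $l$ and $|c^j_l|<1$ for $l\in Z_{e_j}$.

Its *value* is $\sum_{j<T}W_jb_{e_j}$.

On a counter with integer displacements, (i) and (ii) impose the same conditions.

LEMMA 2.4. *Let $K$ have a generator with advice that works in time $O(2^{\theta n})$, where $\theta>0$. Let $\gamma\in(0,17]$ be rational with $\gamma\theta<1$. Then there is a counter system such that*

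(i) *every point of $K$ is the value of an infinite run;*

(ii) *the value of every rough run of finite length $T\ge1$ is within $CT^{-\gamma}$ of $K$.*

*If no advice is used, all displacements can be taken to be integers.*

PROOF. Fix $\epsilon>0$ with $\gamma\theta+3\epsilon<1$.

*Step 1: digits.* Let $n_0$ be a large integer, to be chosen in Step 4. For $n\ge n_0$ put

$$j_n:=\sum_{l=n_0}^n(2^l+1),\qquad\omega_n:=W_{j_n}.$$

Since $2^n<j_n\le2^{n+2}$, there is an integer $B$, independent of $n_0$, such that

$$B^{-1}2^{-30(n-1)}\le\omega_n\le2^{-30n}.$$

Let $b$ range over the finitely many vectors in $2^{-30n_0}Z^k$ with $W_0\|b\|\le1+\max_{y\in K}\|y\|$. For digits $d_n\in\{-B,\cdots,B\}^k$ define

$$y^{n_0-1}:=W_0b,\qquad y^n:=y^{n-1}+\omega_nd_n.$$

Given $y\in K$, successive rounding gives $b,d_{n_0},d_{n_0+1},\cdots$ such that

$$\|y-y^n\|\le2^{-30n}\qquad(n\ge n_0-1).\tag{2.2}$$

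*Step 2: checking the digits.* Consider a Turing machine which starts with $(n_0,b)$ on its tape and works in stages $n=n_0,n_0+1,\cdots$. In stage $n$ it puts $q:=\lfloor\gamma n\rfloor$, guesses and stores $d_n$, and computes a vector $\tilde y$ within $2^{-q}$ of $y^n$. It then runs the generator on $q$. The stage succeeds if the generator returns $z$ with $\|\tilde y-z\|\le3\cdot2^{-q}$. Otherwise the machine stops.

Digits satisfying (2.2) can pass every stage. Conversely, success in stage $n$ implies

$$\operatorname{dist}(y^n,K)\le5\cdot2^{-\lfloor\gamma n\rfloor}.\tag{2.3}$$

The vector $\tilde y$ can be computed in space $O(n)$ and polynomial time. Indeed,

$$W_j=\int_{-\pi/2}^{\pi/2}(s_j+\pi/2+\tau)^{-30}\cos^{12}\tau\,d\tau,$$

and here $|\tau|/(s_j+\pi/2)<2/3$. To obtain $O(n)$ binary places, take $O(n)$ terms of the power series of each factor and add the resulting integrals one at a time, in fixed-point arithmetic with $O(n)$ digits. The number $\pi$ is obtained in the same way from Machin's formula. The constants in these bounds do not depend on $n_0$.

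*Step 3: reading the advice.* Split $\alpha$ cyclically into $\ell$ subsequences. Encode each subsequence $(a_i)$ by the real number $\chi:=\sum_{i\ge1}a_i4^{-i}$. Give the machine one extra counter, initially zero, to which it can add $\pm1$ and each of the numbers $\pm\chi$.

To read $N$ digits of $\chi$, the machine puts $A:=4^{N+2}$ and guesses an integer $p\in[0,A]$. It adds $\chi$ a total of $A$ times, subtracts $1$ a total of $p$ times, and undoes these operations in reverse order. Then it adds $1$ a total of $p+1$ times, subtracts $\chi$ a total of $A$ times, and undoes these too.

For $p=\lfloor A\chi\rfloor$ the counter stays nonnegative. If the counter merely stays above $-1$, then $|A\chi-p|<2$. Since $1/3+1/8<1/2$, the integer nearest to $p/16$ is then $\sum_{i\le N}a_i4^{N-i}$. Thus the advice is read correctly even in a rough run.

Stage $n$ needs $N\le17an/\ell+1$ digits of each $\chi$. Choose $\ell$ so large that $A=O(2^{\epsilon n})$. The whole stage then uses $O(n)$ cells and $n^{O(1)}2^{(\gamma\theta+\epsilon)n}$ steps. These bounds persist when the machine is written with a single tape.

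*Step 4: replacing the tape by counters.* Distribute the cells cyclically among $\ell'$ tapes, and keep the head position modulo $\ell'$ in the finite control. Encode the parts of each tape on the two sides of the head as two integers. The base is the size of the alphabet, the blank is $0$, and the nearest cell is the lowest digit. For large fixed $\ell'$ these integers are $O(2^{\epsilon n})$ during stage $n$.

One machine step requires a bounded number of multiplications and divisions with remainder by the base. Each is a transfer loop through a spare counter, using $O(2^{\epsilon n})$ increments, decrements and zero tests. Hence stage $n$ takes $O(2^{(\gamma\theta+3\epsilon)n})$ instructions, with a constant independent of $n_0$. Choose $n_0$ so that this is at most $2^n$ for all $n\ge n_0$.

Represent the finite control by one counter for each state, and let each instruction move a single token between two of them. Using two copies of every state alternately, we may assume that an instruction always changes the state. Nonnegativity then ensures that it is used only in its own source state. A test for being nonzero is a decrement followed by an increment.

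*Step 5: the schedule.* Instruction number $0$ chooses $b$, outputs $b$, loads the initial tape, and sets two timer counters to $2^{n_0}$ and $0$.

Every instruction of the simulation subtracts $1$ from the first timer and adds $2$ to the second. So does an idle instruction, available after the current stage has succeeded. A closing instruction, also available only after success, tests the first timer for zero, outputs $d_n$, and starts the next stage with the roles of the timers exchanged. The digit $d_n$ is held in the finite control. All other outputs are zero.

In any rough run, instruction number $j_n$, if present, must be the closing instruction of stage $n$. Thus (2.2) gives (i). If $j_n<T\le j_{n+1}$, a rough run of length $T$ has value $y^n$, and $T\le2^{n+3}$. So (2.3) gives (ii). The finitely many shorter rough runs are covered by enlarging $C$. □

## 3. Necessary and sufficient conditions for upper images of (MCP)

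We call $(MCP)$ *semialgebraic* if the following hypotheses hold.

(A1): $D$ and $U$ are nonempty compact semialgebraic sets, and $\Phi$, $G_i$, $g_i$ are continuous semialgebraic functions.

(A2): $\Phi$ is locally Lipschitz in $x$, uniformly for $(t,u)\in[0,1]\times U$.

(A3): One bounded set contains all solutions of the state equation, on any interval $[0,\tau]\subset[0,1]$, with $x(0)\in D$ and $u(t)\in U$ a.e.

The problem is *defined over $Q$* if all its data are.

The next lemma is the main step.

LEMMA 3.1. *For every counter system there are a control system*

$$\dot x=u',\qquad x(0)=0,\qquad u=(u',u'')\in[-1,1]^m\times[-1,1]^{m'},\tag{3.1}$$

*functionals $\mathcal P\ge0$ and $\mathcal Q=(\mathcal Q_1,\cdots,\mathcal Q_k)$ on its processes, and constants $\epsilon_0,C>0$ with the following properties.*

(i) *Each functional is the integral of a polynomial in $(t,x,u)$ plus a polynomial in $x(1)$, both of degree at most $22$. The integrand of $\mathcal P$ is convex in $u$, and those of $\mathcal Q$ are affine in $u$. The coefficients are rational if the displacements are.*

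(ii) *The value of every infinite run equals $\mathcal Q(x,u)$ for some process with $\mathcal P(x,u)=0$.*

(iii) *If $T\ge1$ is an integer and $\mathcal P(x,u)\le\epsilon_0T^{-17}$, then there is a rough run of length $T$ whose value is within $CT^{-17}$ of $\mathcal Q(x,u)$.*

PROOF. *Step 1: the functionals.* Put $m':=|E|+d$ and $m:=m'+2+2k$. Let $L$ be a large integer, to be fixed in Step 2. For a process of (3.1) and $s=1/t\in[1,\infty)$, define

$$X(s):=Ls^2x(1/s),\qquad v_l(s):=Ls\,(1+u''_l(1/s)).$$

Since $\|x(t)\|\le t$, every process satisfies

$$\|X(s)\|\le Ls,\qquad\|X'(s)\|\le3L\ \ a.e.,\qquad v(s)\ge0.\tag{3.2}$$

Split $X$ as

$$X=(w,\sigma,c,\nu_1,\cdots,\nu_k)\in R^2\times R^E\times R^d\times(R^2)^k.$$

Here $w$ is a clock, $\sigma$ selects an instruction, and $c$ holds the counters. The variables $\nu_i$ will cancel the first-order effect of clock errors.

Let $J(w_1,w_2):=(-w_2,w_1)$ and $\bar w(s):=(\cos(s-1),\sin(s-1))$. The polynomial

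$$\rho(\xi,\eta):=\xi^3(10\eta^2-15\xi\eta+6\xi^2)$$

satisfies $\rho(\xi,\eta)+\rho(\eta-\xi,\eta)=\eta^5$. Hence, on bounded sets,

$$|\rho(\xi,\eta)|\le C|\xi|^3,\qquad|\rho(\xi,\eta)-\eta^5|\le C|\xi-\eta|^3.\tag{3.3}$$

Put $Y:=\sum_e\rho(\sigma_e^2,w_2^2)\,b_e\in R^k$. Let $\mathcal R$ be the vector formed by the residuals

$$
\begin{aligned}
R_1&:=w'-Jw,\\
R_2&:=c'-\tfrac12\textstyle\sum_e\sigma_e\Delta_e,\\
R_3&:=(\sigma,c)-v,\\
R_4&:=\big(|\sigma|^2-w_2^2;\ \ \sigma_e\sigma_f\ (e\ne f);\ \ \sigma_ec_l\ (l\in Z_e)\big),\\
R_{5,i}&:=\nu_i'-12s^{-1}\nu_i-J\nu_i-12s^{-18}w_2Y_i\,(0,1),\qquad i\in I.
\end{aligned}
$$

Define

$$\mathcal P:=|w(1)-(1,0)|^2+|c(1)-c^0|^2+\int_1^\infty s^{-10}|\mathcal R|^2ds,$$

$$\mathcal Q_i:=\langle\nu_i(1),w(1)-(1,0)\rangle+\int_1^\infty\big(s^{-30}w_2^2Y_i+s^{-12}\langle\nu_i,R_1\rangle\big)ds.$$

In the original variables,

$$X=Lx/t^2,\qquad X'=L(2x/t-u'),\qquad v_l=L(1+u_l'')/t,\qquad|ds|=t^{-2}dt.$$

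Since $Y$ is homogeneous of degree $10$ in $X$, the vector $t^4\mathcal R$ is a polynomial in $(t,x,u)$ of degree at most $11$, affine in $u$. The integral in $\mathcal P$ is $\int_0^1|t^4\mathcal R|^2dt$. The same substitution turns the integrand of $\mathcal Q_i$ into a polynomial of degree at most $16$, affine in $u$. This proves (i).

*Step 2: exact runs.* For any sequence $(e_j)$ define, on $I_j$,

$$\bar\sigma(s):=|\bar w_2(s)|\,\mathbf 1_{e_j},\qquad\bar c(s):=c^j+\tfrac12(1-\cos(s-s_j))\Delta_{e_j},\tag{3.4}$$

where $\mathbf 1_e$ is the unit vector with index $e$. These functions are Lipschitz, and $\bar c'=\frac12\sum_e\bar\sigma_e\Delta_e$.

For an infinite run take $(w,\sigma,c)=(\bar w,\bar\sigma,\bar c)$ and $v=(\bar\sigma,\bar c)\ge0$. Then $Y=\bar w_2^{10}b_{e_j}$ on $I_j$. Take

$$\nu_i(s):=-12s^{12}\int_s^\infty\tau^{-30}\bar w_2(\tau)Y_i(\tau)\,\exp((s-\tau)J)(0,1)\,d\tau.$$

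All residuals vanish, and $\nu_i,\nu_i'$ are bounded.

Choose $L$, independently of the run, so that $\|X(s)\|\le Ls/3$ and $\|X'(s)\|\le L/3$. Then $x(t):=t^2X(1/t)/L$ extends continuously by $x(0)=0$ and satisfies $\|\dot x\|\le1$. Also $0\le v_l\le2Ls$, so $v$ comes from an admissible $u''$. For this process $\mathcal P=0$ and $\mathcal Q=\sum_jW_jb_{e_j}$. This proves (ii).

*Step 3: uniform bounds on the residuals.* Let $\mathcal P\le\epsilon:=\epsilon_0T^{-17}$. The constants below depend only on the counter system. For $j<T$ put $\eta_j:=(s_{j+1}^{11}\epsilon)^{1/3}$. Since $s_T\le5T$,

$$s_T\,\eta_j^{1/2}\le(5^{17}\epsilon_0)^{1/6},\tag{3.5}$$

which is as small as we wish when $\epsilon_0$ is small. In particular we may assume $\eta_j\le1$.

Put $h:=w-\bar w$. Then $h'=Jh+R_1$. As $J$ generates rotations, the Cauchy-Schwarz inequality gives

$$|h(s)|\le|h(1)|+\int_1^s|R_1|\le2(s^{11}\epsilon)^{1/2}\qquad(s\ge1).\tag{3.6}$$

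Likewise,

$$\Big|c(s)-c^0-\tfrac12\int_1^s\textstyle\sum_e\sigma_e\Delta_e\Big|\le2(s^{11}\epsilon)^{1/2}.\tag{3.7}$$

Let $\varphi$ be a component of $R_4$, or the negative part of a component of $(\sigma,c)$. Since $v\ge0$, we have $|\varphi|\le|\mathcal R|$ a.e. Put $S:=s_{j+1}$. Then $\int_1^S\varphi^2\le S^{10}\epsilon$, and by (3.2) $\varphi$ has Lipschitz constant $CS$ on $[1,S]$. Integrating near a point where $|\varphi|$ attains its maximum $\varphi_*$ on $[1,S]$, we get

$$\varphi_*^2\min(1,\varphi_*/S)\le CS^{10}\epsilon.$$

Consequently there is $C_1>0$ such that

$$|\varphi|\le C_1\eta_j\qquad\text{on }[1,s_{j+1}].\tag{3.8}$$

*Step 4: recovering a rough run.* Fix $j<T$. By (3.8), at each point of $I_j$ at most one index satisfies $\sigma_e^2>C_1\eta_j$. By (3.6) and (3.8), $\big||\sigma|^2-\bar w_2^2\big|\le C_2\eta_j$ on $I_j$. For small $\epsilon_0$ the set

$$I_j':=\{s\in I_j:\ \bar w_2(s)^2>(C_2+|E|C_1)\eta_j\}$$

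is a nonempty interval. At each of its points exactly one index satisfies $\sigma_e^2>C_1\eta_j$. By continuity this index is constant on $I_j'$; call it $e_j$.

On $I_j\setminus I_j'$ both $|\sigma|^2$ and $w_2^2$ are at most $C\eta_j$. Thus, on the whole of $I_j$,

$$\sigma_e^2\le C\eta_j\quad(e\ne e_j),\qquad|\sigma_{e_j}^2-w_2^2|\le C\eta_j.\tag{3.9}$$

Define $\bar\sigma,\bar c$ from $(e_j)_{j<T}$ by (3.4). Since $\sigma_e\ge-C_1\eta_j$, (3.6) and (3.9) yield $|\sigma-\bar\sigma|\le C\eta_j^{1/2}$ on $I_j$. Integrating and using (3.7), we obtain $|c-\bar c|\le Cs_T\eta_{T-1}^{1/2}$ on $[1,s_T]$. By (3.5), we can fix $\epsilon_0$ so that

$$|\sigma-\bar\sigma|<\tfrac14,\quad|c-\bar c|<\tfrac14\quad\text{on }[1,s_T],\qquad C_1\eta_{T-1}<\tfrac14.\tag{3.10}$$

At $s_{j+1}$, (3.8) and (3.10) give $c_l^{j+1}>-1/2$ for all $l$. At the midpoint of $I_j$ we have $\sigma_{e_j}>3/4$. So for $l\in Z_{e_j}$, (3.8) gives $|c_l|<1/3$ there. Since $\bar c_l=c_l^j$ on $I_j$, it follows that $|c_l^j|<1$. Hence $(e_j)_{j<T}$ is a rough run.

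*Step 5: the value.* Because $J$ is skew-symmetric,

$$\frac d{ds}\langle s^{-12}\nu_i,h\rangle=12s^{-30}w_2h_2Y_i+s^{-12}\langle R_{5,i},h\rangle+s^{-12}\langle\nu_i,R_1\rangle.$$

By (3.2), the function being differentiated tends to zero at infinity. Integration gives the identity

$$\mathcal Q_i=\int_1^\infty s^{-30}(w_2^2-12w_2h_2)Y_i\,ds-\int_1^\infty s^{-12}\langle R_{5,i},h\rangle\,ds.\tag{3.11}$$

By (3.6), the second integral has modulus at most

$$2\epsilon^{1/2}\int_1^\infty s^{-3/2}\,s^{-5}|R_{5,i}|\,ds\le C\epsilon.$$

By (3.2), the first integrand is $O(s^{-18})$. Its integral over $[s_T,\infty)$ is therefore $O(T^{-17})$.

On $I_j$ with $j<T$, the variables $w,\sigma$ are bounded independently of $j$ and $T$. So (3.3) and (3.9) give $|Y-w_2^{10}b_{e_j}|\le C\eta_j^3$. Taylor's formula and (3.6) give

$$\big|w_2^{12}-12w_2^{11}h_2-\bar w_2^{12}\big|\le C|h|^2\le C\eta_j^3.$$

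The contribution of $I_j$ to the first integral in (3.11) thus differs from $W_jb_{e_j,i}$ by at most $Cs_j^{-19}\epsilon$. Summing over $j$, we conclude that

$$\Big\|\mathcal Q-\sum_{j<T}W_jb_{e_j}\Big\|\le C(\epsilon+T^{-17})\le CT^{-17}.$$

This proves (iii). □

We can now state the characterization.

THEOREM 3.2. *A set $S\subset R^k$ is the closed upper image of a semialgebraic $(MCP)$ defined over $Q$ if and only if $S=K+R^k_+$ for a nonempty compact set $K$ which has a generator. The same equivalence holds between semialgebraic problems with arbitrary real coefficients and generators with advice.*

*In both cases, given $K$, the problem can be chosen so that*

$$K\subset F(\Omega)\subset K+R^k_+.\tag{3.12}$$

*Its functions $\Phi$, $G_i$, $g_i$ can be taken to be polynomials, except for one terminal term, common to all objectives, of the form $|\psi(x(1))|^{1/r}$ with $\psi$ a polynomial and $r$ a positive integer.*

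PROOF. [Sufficiency] The generator works in time $O(2^{\theta n})$ for some $\theta>0$. Choose an integer $r>17\theta$. Apply Lemma 2.4 with $\gamma=17/r$, and then Lemma 3.1. We claim that every process satisfies

$$\operatorname{dist}(\mathcal Q,K)\le C_0\,\mathcal P^{1/r}\tag{3.13}$$

for some constant $C_0$.

If $0<\mathcal P\le\epsilon_0$, take $T:=\lfloor(\epsilon_0/\mathcal P)^{1/17}\rfloor$. The two lemmas give

$$\operatorname{dist}(\mathcal Q,K)\le C(T^{-17}+T^{-17/r})\le C\mathcal P^{1/r}.$$

If $\mathcal P=0$, let $T\to\infty$ in the first inequality. If $\mathcal P>\epsilon_0$, use the boundedness of $\mathcal Q$. This proves (3.13).

Fix an integer $M_0>C_0$ and put

$$F_i:=\mathcal Q_i+M_0\mathcal P^{1/r},\qquad i\in I.\tag{3.14}$$

By (3.13), every outcome is at least as large, in each coordinate, as some point of $K$. By Lemmas 2.4(i) and 3.1(ii), every point of $K$ is an outcome. So (3.12) holds.

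To write (3.14) in the form $(MCP)$, add one state variable which starts at zero and integrates the integrand of $\mathcal P$. Then $\mathcal P$ is a polynomial in the terminal state, and (A1)-(A3) hold. All coefficients are rational if no advice was used.

[Necessity] We construct a generator of $K:=\operatorname{cl}F(\Omega)$.

Choose a rational cube $\mathcal X$ whose interior contains the closure of the set in (A3). Replacing $x$ in the data by its projection onto $\mathcal X$ changes neither the processes nor their outcomes. We may therefore assume that $f:=(\Phi,G_1,\cdots,G_k)$ and $g:=(g_1,\cdots,g_k)$ are bounded and Hölder continuous with exponent $1/\beta$, where $\beta$ is an integer. We may also assume that $\Phi$ is globally Lipschitz in $x$.

By Carathéodory's theorem, the compact set

$$\Gamma:=\{(t,x,v):\ t\in[0,1],\ x\in\mathcal X,\ v\in\operatorname{co}f(t,x,U)\}$$

is semialgebraic. Lemma 2.2 supplies generators for $\Gamma$, for $D$, and for the graph of $g$ over $\mathcal X$. If they use advice, we interleave the three sequences.

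Let $\delta:=2^{-q}$, $h:=\delta^\beta$ and $N:=1/h$, and let $A$ be a large fixed integer. All three generators will be run on input $q$. Our machine successively guesses points

$$z_j=(\xi_j,\zeta_j)\in R^m\times R^k,\qquad j=0,\cdots,N,$$

on the grid of mesh $h\delta$ in a fixed large box, with $\zeta_0=0$. It checks that

- $\xi_0$ is within $A\delta$ of a generated point for $D$;
- for each $j<N$, the point $(jh,\xi_j,(z_{j+1}-z_j)/h)$ is within $A\delta$ of a generated point for $\Gamma$;
- a generated point $(\xi,\zeta)$ for the graph of $g$ satisfies $\|\xi-\xi_N\|\le A\delta$.

If all checks succeed, it outputs $\zeta_N+\zeta$. Only $j$ and two consecutive points need to be stored. The space is $O(q)$ and the time is $q^{O(1)}2^{\beta q}$.

Given an admissible process, round the points $\big(x(jh),\int_0^{jh}G\,dt\big)$ to the grid, where $G=(G_1,\cdots,G_k)$. The mean of $f$ along the process over $[jh,(j+1)h]$ is within $Ch^{1/\beta}=C\delta$ of $\operatorname{co}f(jh,x(jh),U)$. For large $A$ the rounded points can therefore pass all checks, with an output within $C\delta$ of the outcome.

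Conversely, suppose that all checks succeed. Then $(z_{j+1}-z_j)/h$ is within $C\delta^{1/\beta}$ of $\int f(jh,\xi_j,u)\,d\mu_j(u)$ for some finitely supported probability measure $\mu_j$ on $U$. Use $\mu_j$ as a relaxed control on $[jh,(j+1)h]$, starting from a point of $D$ within $C\delta$ of $\xi_0$. By Gronwall's inequality, the relaxed trajectory stays within $C\delta^{1/\beta}$ of the polygon through the $\xi_j$. Its cost vector is thus within $C\delta^{1/\beta^2}$ of the output.

This cost vector belongs to $K$. Indeed, rapid switching approximates the trajectory and the costs of a relaxed control by those of ordinary controls with the same initial state (see Warga (1972)).

The set of outputs is therefore within Hausdorff distance $C2^{-q/\beta^2}$ of $K$. Taking $q=\beta^2n+O(1)$ completes the proof. □

REMARK. For $r>1$ the terminal term in (3.14) is not Lipschitz. The case $r=1$, in which the regularity assumptions of Shao and Tsujioka (2000, Section 3) hold, is the subject of Section 4.

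The restriction in Theorem 3.2 concerns information content rather than smoothness. It excludes some very regular frontiers.

COROLLARY 3.3. *There is an entire function $\phi$, strictly convex and decreasing on $[0,1]$, such that $\{(\xi,\phi(\xi)):0\le\xi\le1\}+R^2_+$ is not the closed upper image of any semialgebraic $(MCP)$, even with real coefficients.*

PROOF. Consider the compact subset $\mathcal H$ of $C[0,1]$ consisting of the functions

$$\phi(\xi)=-4\xi+\xi^2+\sum_{l\ge3}\kappa_l\xi^l/l!,\qquad0\le\kappa_l\le1.$$

They satisfy $-4\le\phi'<0$ and $\phi''\ge2$ on $[0,1]$. If the upper sets of two of them are within Hausdorff distance $\epsilon$, then the functions differ by at most $5\epsilon$.

Fix a machine and an advice rate $a$. As the advice varies, there are at most $2^{an}$ sets $K_n$. So the functions in $\mathcal H$ whose upper sets arise from this machine can be covered by $2^{an}$ closed sets of diameter at most $10\cdot2^{-n}$, for every $n$. The closure of this family has finite box dimension.

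Every nonempty open subset of $\mathcal H$ contains cubes of arbitrarily large dimension. Hence the family is nowhere dense. There are only countably many machines and rates, and Baire's theorem finishes the proof. □

## 4. Proper-efficiency for polynomial problems

We call $(MCP)$ a *polynomial problem* if the following hold.

(H1): The state equation is $\dot x=Bu$ with a constant matrix $B$, and $D$ and $U$ are compact boxes, possibly degenerate.

(H2): All $G_i$ and $g_i$ are polynomials.

Put $H(t,x,p,u,\lambda):=\langle p,Bu\rangle-\sum_i\lambda_iG_i(t,x,u)$. We say that $(x_*,u_*)$ satisfies the *Kuhn-Tucker conditions with weights $\lambda$* if there is an absolutely continuous $p$ such that

$$-\dot p=\nabla_xH(t,x_*,p,u_*,\lambda)\quad a.e.,\tag{4.1}$$

$$p(0)\in N_D(x_*(0)),\qquad-p(1)=\sum_i\lambda_i\nabla g_i(x_*(1)),\tag{4.2}$$

$$H(t,x_*,p,u_*,\lambda)=\max_{v\in U}H(t,x_*,p,v,\lambda)\quad a.e.\tag{4.3}$$

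By [Theorem 3.1, Shao and Tsujioka (2000)], every properly efficient process satisfies them with all $\lambda_i>0$. For the present smooth data and convex $U$, they imply the second kind of conditions in that paper.

THEOREM 4.1. (i) *Suppose that $K\subset R^k$ has a generator working in time $O(2^{\theta n})$ for some $\theta<1/17$. Then there is a polynomial problem with rational data such that*

$$K\subset F(\Omega)\subset K+R^k_+.$$

*Its dynamics is (3.1), its costs have degree at most $22$, and each $G_i$ is convex in $u$. Every efficient process of this problem satisfies (4.1)-(4.3) with every positive weight vector.*

(ii) *Conversely, consider a semialgebraic problem defined over $Q$ in which $\Phi$, $G_i$, $g_i$ are locally Lipschitz in all variables; this includes every polynomial problem with rational data. Then $\operatorname{cl}F(\Omega)$ has a generator working in time $n^{O(1)}2^n$.*

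*Both assertions remain true for real coefficients and generators with advice.*

PROOF. Assertion (ii) is the necessity part of Theorem 3.2 with $\beta=1$. For (i), take $r=1$ in (3.14), so that $F_i=\mathcal Q_i+M_0\mathcal P$ and no extra state is needed. It remains to prove the assertion about multipliers.

Let $(x_*,u_*)$ be efficient. Since $M_0>C_0$, an outcome with $\mathcal P>0$ is strictly dominated by a point of $K$. Hence $\mathcal P(x_*,u_*)=0$.

For any admissible $(x,u)$ and $\tau\in[0,1]$, put $(x_\tau,u_\tau):=(1-\tau)(x_*,u_*)+\tau(x,u)$. As $\mathcal P$ is a sum of squares of residuals vanishing at $\tau=0$, we have $\mathcal P(x_\tau,u_\tau)=O(\tau^2)$. For small $\tau>0$, Lemma 3.1(iii) therefore applies to both $(x_*,u_*)$ and $(x_\tau,u_\tau)$ with one integer $T$ of order $\tau^{-2/17}$.

By (3.2), their selectors $\sigma$ differ by $O(\tau T)=o(1)$ on $[1,s_T]$. Evaluating (3.10) at the midpoints of the intervals $I_j$, we see that the two recovered rough runs coincide. Consequently

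$$F(x_\tau,u_\tau)-F(x_*,u_*)=O(T^{-17})+O(\tau^2)=O(\tau^2).$$

Given positive weights $\lambda$, define $p$ by (4.1) and the terminal condition in (4.2). The condition on $p(0)$ is void because $D=\{0\}$. Integration by parts gives

$$0=\frac d{d\tau}\sum_i\lambda_iF_i(x_\tau,u_\tau)\Big|_{\tau=0}=-\int_0^1\langle\nabla_uH(t,x_*,p,u_*,\lambda),u-u_*\rangle\,dt.$$

Since $u$ is arbitrary and $U$ has interior points, $\nabla_uH=0$ a.e. along the process. Now (4.3) follows from the concavity of $H$ in $u$. □

For a convex problem with two objectives, only the ends of the frontier can be improperly efficient. Convexity in the control alone gives no such conclusion.

COROLLARY 4.2. *There is a polynomial problem with rational data, two objectives, and integrands convex in $u$, with the following properties.*

(i) *On efficient processes $F_2$ takes every value in $[0,1]$.*

(ii) *On properly efficient processes $F_2$ takes only dyadic rational values.*

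(iii) *Every efficient process satisfies the Kuhn-Tucker conditions with every positive weight vector.*

PROOF. Let

$$K:=\Big\{\Big(\sum_{l\ge1}2a_l3^{-l},\ 1-\sum_{l\ge1}a_l2^{-l}\Big):\ a_l\in\{0,1\}\Big\}.$$

Guessing $n+2$ digits and rounding gives a polynomial-time generator. Theorem 4.1 provides a problem satisfying (iii).

The set $K$ is the graph, over the Cantor set, of a nonincreasing continuous function onto $[0,1]$. The leftmost point of $K$ at each height is minimal, which gives (i).

At a nondyadic height, infinitely many digits $a_l$ are zero. Changing one of them to $1$ lowers $F_2$ by $2^{-l}$ and raises $F_1$ by $2\cdot3^{-l}$. These ratios are unbounded, which gives (ii). □

The Kuhn-Tucker conditions can also miss a substantial part of a continuously differentiable frontier.

COROLLARY 4.3. *There is a polynomial problem with rational data and two objectives whose efficient frontier is the graph of a strictly decreasing $C^{1,1}$ function $V$ on $[0,1]$, and which has the following property. For all $\xi$ in a set of measure $1/2$, no process with outcome $(\xi,V(\xi))$ satisfies the Kuhn-Tucker conditions with positive weights.*

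PROOF. Construct a Cantor set $S\subset[0,1]$ by removing, at generation $l\ge1$, a central open interval of length $4^{-l}$ from each of the $2^{l-1}$ remaining intervals. Its measure is $1/2$. Put

$$V(\xi):=-\int_0^\xi\operatorname{dist}(\tau,S)\,d\tau.$$

Then $V$ is strictly decreasing, $V'$ is $1$-Lipschitz, and $V'=0$ on $S$. For $\xi,\eta\in[0,1]$ we have

$$V(\xi)\le V(\eta)+V'(\eta)(\xi-\eta)+\tfrac12(\xi-\eta)^2,$$

with equality at $\eta=\xi$. Therefore

$$V(\xi)=\min_{y\in K}\big(\xi y_1+y_2+\tfrac12\xi^2\big),\tag{4.4}$$

where

$$K:=\big\{\big(V'(\eta)-\eta,\ V(\eta)-\eta V'(\eta)+\tfrac12\eta^2\big):\ 0\le\eta\le1\big\}.$$

This Lipschitz curve has a polynomial-time generator. Indeed, ignoring the gaps after generation $n$ changes $V$ and $V'$ by at most $4^{-n}$. A full gap of generation $l$ contributes $16^{-l}/4$ to the integral, and the number of such gaps to the left of $\eta$ is read from the address of $\eta$ in the construction. All the numbers involved have $O(n)$ digits.

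Let $(F_1,F_2)$ realize $K$ as in Theorem 4.1. Add a constant state $\xi$ with free initial value in $[0,1]$, and take the new objectives

$$\xi\qquad\text{and}\qquad\xi F_1+F_2+\tfrac12\xi^2.$$

This is a polynomial problem. By (4.4), its efficient frontier is the graph of $V$.

Take an efficient process with $\xi\in S\cap(0,1)$. The function $\eta\mapsto\eta F_1+F_2+\eta^2/2$ lies above $V$ on $[0,1]$ and touches it at $\xi$. So $F_1+\xi=V'(\xi)=0$. By (4.1) and the terminal condition in (4.2), the $\xi$-component of $p(0)$ equals

$$-\lambda_1-\lambda_2(F_1+\xi)=-\lambda_1.$$

The initial condition in (4.2) makes this component zero. Hence $\lambda_1=0$. □

Finally we determine how hard it is to recognize proper efficiency. A property of finite data is $\Sigma^0_2$ if it can be written as $\exists M\,\forall N\,\Pi$, where $M,N$ are integers and $\Pi$ is decidable. It is *$\Sigma^0_2$-complete* if, in addition, every such property reduces to it by a computable map. The property that a given program enumerates a finite set is $\Sigma^0_2$-complete (Soare (1987)).

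COROLLARY 4.4. *For polynomial problems with rational data and two objectives in which the zero process is admissible, proper efficiency of that process is $\Sigma^0_2$-complete. Hardness already holds for a computable family of problems in all of which the zero process is efficient.*

PROOF. By continuity, it suffices to test inequality (2.1) on the outcomes of processes with rational initial state and rational step control. These outcomes are rational and can be computed. So the property is $\Sigma^0_2$.

Given a program, let $a_l$ be one plus the number of distinct elements it enumerates in its first $l$ steps. Put

$$K:=\{0\}\cup\{(-2^{-l},\,2^{-l}/a_l):\ l\ge1\}.$$

Simulating at most $n+1$ steps gives a polynomial-time generator, whose time and space bounds can be computed from the program. All constants in Lemmas 2.4 and 3.1 and in (3.13) come from explicit estimates in terms of these bounds and the finite instruction list. Hence the problem $(F_1,F_2)$ of Theorem 4.1 can be computed from the program.

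Add a constant state $\xi$ with free initial value in $[0,1]$, and use the objectives $(\xi F_1,\xi F_2)$. The zero process has outcome $0$. Every outcome has nonnegative second coordinate, and this coordinate is positive whenever the first is negative. So the zero process is efficient.

With $y^*=0$, condition (2.1) is positively homogeneous and monotone in $y$. It thus holds on all outcomes exactly when it holds on $K$, that is, when $a_l\le M$ for all $l$. Such an $M$ exists if and only if the program enumerates a finite set. □

REMARK. In particular, neither the properly nor the improperly efficient instances of this family can be enumerated by an algorithm. So, already for polynomial problems, no complete criterion for either property can rest on finite, mechanically checkable certificates.
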